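# Decoding a Tabular Watermark by Counting Its Detectors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A watermark for generative tabular data becomes easier to spoof once its detector has been learned. Ngo et al. (2026) proved that the detector of their pairwise watermark, with $m$ rows, $2n$ columns and $b$ bins, can be learned to error $\epsilon$ with confidence $1-\delta$ from $O\big((mnb\log(mnb)\log(1/\epsilon)+\log(1/\delta))/\epsilon\big)$ labeled tables. Their proof combines a VC dimension bound for piecewise polynomial neural networks with the fundamental theorem of statistical learning. We prove the same theorem by counting the possible detectors and taking one union bound. The proof uses no external result, still produces a neural network, and gives a smaller bound. A short refinement, together with a classical lower bound, shows that the optimal sample size is $\Theta\big((nb+\log(1/\delta))/\epsilon\big)$.

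## 1 Introduction

Synthetic tables now circulate alongside real ones, and their recipients need a way to tell them apart. A red/green watermark provides one. The data provider secretly colors small intervals of values and moves entries into the green intervals. Later, the provider recognizes the table by its excess of green entries (He et al., 2024; Ngo et al., 2026).

Every verdict of the detector reveals something about this secret. Ngo et al. (2026) asked how many verdicts suffice to imitate the detector, and answered with their decoding theorem (Theorem H.2, stated informally in their Section 4.4). Their paper also treats fidelity, detection and robustness, by direct calculation. We take the decoding theorem as its main theorem: it is presented there as the first result of its kind, and it is the guarantee that relies on substantial machinery. They leave open whether another method gives a better bound.

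### 1.1 Our Contributions

**An elementary proof.** We prove the decoding theorem in full (Theorem 4.1 and Corollary 4.2). A detector is described by $2nb$ bits and one integer, so a union bound over all descriptions is enough. The complete argument is in Appendix A and depends on neither of the other appendices.

**Sharper guarantees.** The same viewpoint settles the open question. (1) **Upper bound:** the dependence on the number of rows can be removed, by an argument that also covers the detector of He et al. (2024). (2) **Lower bound:** the resulting sample size is optimal up to a constant factor.

## 2 Related Work

Red/green watermarks were introduced for language models by Kirchenbauer et al. (2023). For tables, WGTD (He et al., 2024) colors bins of fractional parts and applies a $\chi^2$-test. Ngo et al. (2026) pair the columns and apply one $z$-test per pair. Attacks that query a detector are surveyed by Quiring et al. (2017), and Jovanović et al. (2024) study the theft of language model watermarks.

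The closest work is the original proof of Ngo et al. (2026), which is the only proof of the decoding theorem that we know. It simulates the detector by a three-layer network with a specially designed activation function and $O(mnb)$ real parameters. It then bounds the VC dimension of that architecture by Bartlett et al. (2019), and converts this into a sample bound by Theorem 6.8 of Shalev-Shwartz and Ben-David (2014). We keep their learning model and their one-hot encoding. Both cited theorems serve to control a continuum of weights, and both become unnecessary when the weights are kept binary.

The learning arguments we use are classical. The union bound for consistent hypotheses is the Occam's razor argument of Blumer et al. (1987), in the model of Valiant (1984). Our handling of a real threshold follows the textbook analysis of intervals and rectangles (Blumer et al., 1989). We write out both arguments in full. Our contribution is the observation that they apply to this problem and determine its sample complexity.

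## 3 Notation and Algorithms

This section describes the detector, the learning model and our decoder.

### 3.1 Notation

Let $[n]=\{1,\dots,n\}$. Put $\operatorname{sgn}(x)=1$ for $x>0$ and $\operatorname{sgn}(x)=0$ otherwise. The detector sees an entry only through the index of its bin, and the $b$ bins are known. We therefore regard a table $\mathbf X$ as an element of $\mathcal X=[b]^{m\times 2n}$. We exclude the trivial case $m=n=b=1$, which Ngo et al. also exclude. Sample sizes are rounded up to integers.

The provider holds a set $\mathcal V\subset[2n]$ of $n$ *value* columns, a set $G_j\subseteq[b]$ of green bins for each $j\in\mathcal V$, and a threshold $z_{\rm th}$. The other columns are *key* columns. For $j\in\mathcal V$, let

$$
T_j(\mathbf X)=\big|\{i\in[m]:\mathbf X_{ij}\in G_j\}\big|,\qquad z_j(\mathbf X)=2\sqrt m\left(\frac{T_j(\mathbf X)}{m}-\frac12\right).
$$

The *query function* $Q:\mathcal X\to\{0,1\}$ is defined by

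$$
Q(\mathbf X)=1\iff z_j(\mathbf X)>z_{\rm th}\ \text{ for every } j\in\mathcal V. \tag{1}
$$

This is the function learned in Theorem H.2 of Ngo et al. As in that theorem, the green sets are stored when the watermark is embedded and remain fixed across queries.

**Assumption 3.1.** The learner knows $m,n,b$. It receives $M$ independent tables from an arbitrary unknown distribution $\mathcal D$ on $\mathcal X$, each labeled by $Q$. It is not told $\mathcal V$, the sets $G_j$, or $z_{\rm th}$.

The error of a function $h$ is $\operatorname{err}(h)=\Pr_{\mathbf X\sim\mathcal D}[h(\mathbf X)\ne Q(\mathbf X)]$. We call $h$ *consistent* if it agrees with all $M$ labels.

### 3.2 A simple algorithm for decoding

Encode $\mathbf X$ by the bits $x_{ijk}=\mathbf 1[\mathbf X_{ij}=k]$. For weights $w\in\{0,1\}^{2n\times b}$ and a threshold $t\in\{-1,0,\dots,m\}$, define

$$
T^w_j(\mathbf X)=\sum_{i=1}^m\sum_{k=1}^b w_{jk}\,x_{ijk},\qquad
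h_{w,t}(\mathbf X)=\operatorname{sgn}\Big(\sum_{j=1}^{2n}\operatorname{sgn}\big(T_j^w(\mathbf X)-t\big)-(2n-1)\Big). \tag{2}
$$

This is a neural network with one hidden layer of $2n$ threshold units. It outputs $1$ exactly when $T^w_j(\mathbf X)>t$ for every column $j$.

> **Algorithm 1: Consistent Decoding**
>
> **Input:** $m,n,b$ and $M$ labeled tables.
>
> 1. Find any $w\in\{0,1\}^{2n\times b}$ and $t\in\{-1,\dots,m\}$ for which $h_{w,t}$ is consistent.
>
> **Output:** The network $h_{w,t}$.

**Notes on Algorithm 1.** Like the original theorem, our results concern the number of labeled tables. Step 1 can be carried out by exhaustive search, and neither proof provides an efficient training procedure.

## 4 Properties of the Decoding Algorithm

Section 4.1 gives the decoding theorem. Section 4.2 removes the dependence on $m$, and Section 4.3 gives the matching lower bound. The proofs are in Appendices A and B.

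### 4.1 Decoding the watermark

**Theorem 4.1 (Decoding).** *Let $\epsilon,\delta\in(0,1)$. For every query function (1) and every distribution $\mathcal D$, Algorithm 1 returns a network. If*

$$
M\ \ge\ \frac{2nb\ln2+\ln(m+2)+\ln(1/\delta)}{\epsilon}, \tag{3}
$$

*then this network has error at most $\epsilon$ with probability at least $1-\delta$.*

The idea is that a key column behaves like a value column in which every bin is green. Hence $Q$ is itself one of the $2^{2nb}(m+2)$ networks in (2). An inaccurate network survives each new label with probability less than $1-\epsilon$, so all inaccurate networks are soon eliminated.

**Corollary 4.2 (Theorem H.2 of Ngo et al., 2026).** *Let $\epsilon,\delta\in(0,1)$. Given $m,n,b$, a neural network can learn $Q$ to error at most $\epsilon$, with probability at least $1-\delta$, from*

$$
O\!\left(\frac{mnb\log(mnb)\log(1/\epsilon)+\log(1/\delta)}{\epsilon}\right)
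$$

*labeled tables.*

The original statement assumes a significance level $\alpha\le 1/2$, to ensure that $z_{\rm th}\ge0$. Our proof allows any threshold.

### 4.2 Removing the number of rows

The term $\ln(m+2)$ in (3) pays for the choice of threshold. For fixed weights, however, the acceptance regions of different thresholds are nested. It is then enough to rule out two sets of mistakes for each choice of weights.

**Theorem 4.3 (Thresholded scores).** *Let $\{S_\kappa\}_{\kappa\in K}$ be a finite family of real functions on a finite domain. Let $\mathcal H=\{\operatorname{sgn}(S_\kappa-\tau):\kappa\in K,\ \tau\in\mathbb R\}$, and let the target $Q$ belong to $\mathcal H$. If $\epsilon,\delta\in(0,1)$ and*

$$
M\ge\frac2\epsilon\ln\frac{2|K|}{\delta},
$$

*then, under any distribution, with probability at least $1-\delta$ every consistent $h\in\mathcal H$ has error at most $\epsilon$.*

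**The pairwise watermark.** We have $h_{w,t}=\operatorname{sgn}(\min_jT_j^w-t)$, and there are $2^{2nb}$ choices of $w$. So Algorithm 1 also succeeds whenever

$$
M\ge\frac2\epsilon\Big((2nb+1)\ln2+\ln\frac1\delta\Big). \tag{4}
$$

**WGTD.** On a table with $n$ columns, the detector of He et al. (2024) thresholds $\sum_{j=1}^n z_j^2$. This score is determined by the green sets, so $|K|\le2^{nb}$ and $O((nb+\log(1/\delta))/\epsilon)$ tables suffice. This improves the bound for that detector in Theorem H.1 of Ngo et al.

**Green sets that vary by row.** The pseudocode in Appendix B.5 of Ngo et al. lets a cell's green set depend on the bin of the key cell in the same row. Their proof of the decoding theorem does not treat this variant. If test (1) is used with such green sets, its score is determined by the pairing and $nb^2$ bits. Thus $|K|\le(2n)!\,2^{nb^2}$, and $O((nb^2+n\log n+\log(1/\delta))/\epsilon)$ tables suffice.

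### 4.3 Optimality

**Theorem 4.4 (Lower bound).** *Let $n,b\ge2$, $0\le z_{\rm th}<\sqrt m$, $0<\epsilon\le1/8$ and $0<\delta\le1/100$. Suppose that a learner achieves error at most $\epsilon$ with probability at least $1-\delta$, for every $\mathcal D$ and every query function (1) with this threshold. Then*

$$
M\ge\max\left\{\frac{nb}{128\,\epsilon},\ \frac{1-\epsilon}{\epsilon}\ln\frac1\delta\right\}.
$$

The reason is that a table can be built so that its label reveals the color of a single bin and nothing else. The condition $z_{\rm th}<\sqrt m$ excludes only thresholds at which every table is rejected. Together with (4), the theorem shows that the sample complexity in this range is $\Theta((nb+\log(1/\delta))/\epsilon)$.

## 5 Discussion and Future Work

The number of labeled tables needed to learn the pairwise detector is governed by the length of its secret. In particular, a provider should not base a limit on queries on the earlier $\widetilde O(mnb)$ bound, since the sufficient sample size (4) does not grow with $m$.

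Our guarantees concern prediction error, as does the statement of Theorem H.2. The last paragraph of its original proof also asserts exact recovery under the uniform distribution, by taking $\epsilon=1/(2mnb)$. We do not make that inference: a single table has mass $b^{-2mn}$, so this accuracy need not force zero error. We also do not reprove the detection and robustness results of that paper. Its fidelity bound needs a small correction, which is unrelated to decoding and is given in Appendix C.

Two questions remain. The first is whether the detector can be learned from random tables in polynomial time. The second is the sample complexity under natural data distributions, since Theorem 4.4 is a worst-case statement.

## A Proof of the Decoding Theorem

**Proof of Theorem 4.1.** We first check that $Q$ is one of the networks (2). Let $t$ be the integer $\lfloor(m+z_{\rm th}\sqrt m)/2\rfloor$, clipped to the range $[-1,m]$. Since $T_j$ takes values in $\{0,\dots,m\}$, the condition $z_j>z_{\rm th}$ is equivalent to $T_j>t$.

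For a value column $j$, set $w_{jk}=\mathbf 1[k\in G_j]$, so that $T_j^w=T_j$. For a key column $j$, set every $w_{jk}=1$, so that $T^w_j=m$. If $t<m$, the key columns always pass, and $h_{w,t}=Q$. If $t=m$, both functions are identically zero. In either case a consistent network exists.

A fixed network with error greater than $\epsilon$ agrees with $M$ independent labels with probability at most $(1-\epsilon)^M\le e^{-\epsilon M}$. There are $2^{2nb}(m+2)$ pairs $(w,t)$. By the union bound and (3),

$$
\Pr\big[\text{some consistent } h_{w,t} \text{ has error}>\epsilon\big]\le2^{2nb}(m+2)\,e^{-\epsilon M}\le\delta. \qquad\blacksquare
$$

**Proof of Corollary 4.2.** Since $m+2\le4^m$ and $mnb\ge2$,

$$
2nb\ln2+\ln(m+2)\le 2(nb+m)\ln 2\le4mnb\ln(mnb).
$$

For $\epsilon\le15/16$ we have $\ln(1/\epsilon)\ge1/16$, so Theorem 4.1 gives the claim.

The factor $\log(1/\epsilon)$ vanishes as $\epsilon\to1$, so we treat $\epsilon>15/16$ separately. Draw $M=\lceil\log_2(1/\delta)\rceil$ tables and return the constant network ($t=-1$ or $t=m$) that matches a most frequent label. This fails only if a label of probability below $1/16$ occurs at least $M/2$ times. At most one label is that rare. A union bound over its sets of positions bounds the failure probability by $2^M16^{-M/2}=2^{-M}\le\delta$. $\blacksquare$

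## B Proofs of the Optimal Bounds

**Proof of Theorem 4.3.** Call a set *heavy* if its probability exceeds $\epsilon/2$. Fix $\kappa$. The false positives and false negatives of $\operatorname{sgn}(S_\kappa-\tau)$ form the sets

$$
A_{\kappa,\tau}=\{S_\kappa>\tau,\ Q=0\},\qquad B_{\kappa,\tau}=\{S_\kappa\le\tau,\ Q=1\}.
$$

As $\tau$ varies, each of these two families is a chain of subsets of a finite set. From each chain that has a heavy member, select the smallest heavy member. Over all $\kappa$, this selects at most $2|K|$ sets, none of which depends on the sample. The probability that the sample misses at least one of them is at most $2|K|e^{-\epsilon M/2}\le\delta$.

Suppose that the sample meets every selected set. If $\operatorname{sgn}(S_\kappa-\tau)$ has error greater than $\epsilon$, then $A_{\kappa,\tau}$ or $B_{\kappa,\tau}$ is heavy. That set contains a selected set, and hence a sample point. So the function is not consistent. $\blacksquare$

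The lower bound is the only place where we use an external result. A class *shatters* a set of points if it realizes every binary labeling of them.

**Theorem B.1** (Blumer et al., 1989; Ehrenfeucht et al., 1989; in the form given by Hanneke, 2016, Section 3). *Suppose that a class of binary functions shatters $d\ge2$ points. For $0<\epsilon\le1/8$ and $0<\delta\le1/100$, learning every member of the class under every distribution, to error $\epsilon$ with probability $1-\delta$, requires at least $\max\{\frac{d-1}{32\epsilon},\frac{1-\epsilon}{\epsilon}\ln\frac1\delta\}$ samples.*

**Proof of Theorem 4.4.** Take $\mathcal V=[n]$, and make bin $b$ green in every value column. For $j\in[n]$ and $k\in[b-1]$, let $\mathbf X^{jk}$ be the table whose column $j$ is constantly $k$ and whose other entries are all $b$.

On this table, every value column other than $j$ has $z$-score $\sqrt m$. Column $j$ has $z$-score $\sqrt m$ if $k\in G_j$ and $-\sqrt m$ otherwise. Therefore $Q(\mathbf X^{jk})=\mathbf 1[k\in G_j]$. These bits can be chosen freely, so $d=n(b-1)\ge2$ tables are shattered. Since $d-1\ge d/2\ge nb/4$, Theorem B.1 gives the claim. $\blacksquare$

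## C A Note on Fidelity

In this appendix, tables have real entries in $[0,1]$. The embedding of Ngo et al. colors the bins of each value column by independent fair coins. It replaces a fractional part lying in a red bin by a uniform point of the green bin with the nearest center. We leave a column unchanged if it has no green bin. Their fidelity theorem states that, with probability at least $1-\delta$, no entry moves by more than $\frac1{2b}(\log_2(mn/\delta)+1)$.

This constant fails near the endpoints, where a bin has neighbors on only one side. Take the zero table with $m=n=2$, $b=10$ and $\delta=2^{-13}$, for which the stated bound is $0.8$. With probability $2^{-10}>\delta$, only the last bin of a given value column is green. The entries of that column then move by at least $0.9$. The following version has the same order of magnitude and uses the same union bound as theirs.

**Proposition C.1.** *Let $\delta\in(0,1)$ and $k=\lceil\log_2(mn/\delta)\rceil$. With probability at least $1-\delta$, no entry moves by more than $\min\{k/b,1\}$.*

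**Proof.** Only fractional parts change, so no entry moves by more than $1$, and we may assume $k<b$. For each of the $mn$ value entries, fix a block of $k$ consecutive bins containing its fractional part. With probability at least $1-mn2^{-k}\ge1-\delta$, every block contains a green bin. The nearest green center is then within $(k-\frac12)/b$ of the old fractional part, and the new fractional part is within $1/(2b)$ of that center. $\blacksquare$
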